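\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PCR}{\mathrm{PCR}}
\newcommand{\GA}{\mathsf{GA}}
\newcommand{\GDN}{\mathsf{GDN}}
\newcommand{\YES}{\mathsf{YES}}
\newcommand{\NO}{\mathsf{NO}}
\newcommand{\MARK}{\mathsf{MARK}}
\newcommand{\BLANK}{\mathsf{BLANK}}
\newcommand{\WRITE}{\mathsf{WRITE}}
\newcommand{\SWAP}{\mathsf{SWAP}}
\newcommand{\CANCEL}{\mathsf{CANCEL}}
\newcommand{\SPLIT}{\mathsf{SPLIT}}
\newcommand{\Fs}{\mathbb F_s}
\newcommand{\zo}{\{0,1\}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\ReLU}{ReLU}

\title{Positional Embeddings Are Worth $\tfrac12\log^* N$ Layers\\ in Hybrid DeltaNet-Attention Decoders}
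\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steifer showed that a three-layer, constant-precision hybrid of Gated DeltaNet and Gated Attention solves Parity-Conditioned Retrieval without a scratchpad. That decoder receives an address for every position from its embedding. Can the recurrent layers produce the addresses themselves? We determine the cost up to an additive constant. Without positional embeddings, the task takes $\frac12\log^*N\pm O(1)$ layers on prompts of length $N$. The lower bound holds at every width and with an unbounded scratchpad, and it leaves decoders of fixed depth at chance accuracy. The upper bound uses width $O(\log N)$, one attention head and no scratchpad. The same number of layers replaces any positional embedding. Similarly, $\frac12\log^*w\pm O(1)$ is the worst-case depth needed for an automaton with $w$ states.
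\end{abstract}

\section{Introduction}

Hybrid language models interleave attention with recurrent layers such as Gated DeltaNet~\cite{gdn}. In the usual account of this design, recurrence tracks state and attention retrieves. Some recent hybrids give recurrence a further job: their attention layers have no positional encoding, so that information about order has to come from the recurrent layers~\cite{kimi,dawes}.

Steifer~\cite{steifer} made the usual account precise through Parity-Conditioned Retrieval ($\PCR$). A decoder reads bits $Y_1,\dots,Y_n$, then an index $j$, and has to return
\[
  Y_j\oplus(Y_1\oplus\cdots\oplus Y_n).
\]
At constant precision and logarithmic dimension, a three-layer hybrid answers at once, pure attention needs a polynomial scratchpad, and pure Gated DeltaNet fails. The hybrid solution, however, relies on a third component. Its embedding is a table of $\Theta(n\log n)$ bits that assigns a codeword to each position.

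We ask how far this result can be improved by removing the table. It turns out that the table can be removed while keeping logarithmic width and an empty scratchpad, but constant depth cannot be kept. The reason is a growth law for periods. If the input of a Gated DeltaNet layer has period $P$, its output has eventual period at most $2^{2^{O(P)}}$, however many heads the layer has and however large they are. A suitable layer attains $2^{2^{\Omega(P)}}$. Attention cannot lengthen the period at all. Each recurrent layer is therefore worth two exponentials, which gives depth $\frac12\log^*n$.

\paragraph{Contribution.}
We work in the constant-precision model of~\cite{steifer}, with embeddings that depend on the token only.
\begin{enumerate}[leftmargin=2em]
\item We prove a pumping lemma whose parameters do not depend on width. It implies that $\PCR$ requires $\frac12\log^*n-O(1)$ recurrent layers, even with almost $n/\log n$ attention layers and an unbounded scratchpad.
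\item We give a matching decoder of width $O(\log n)$ with one attention head. The construction also removes the positional embedding from an arbitrary decoder, at an optimal cost in depth.
\item We determine how far the parity cell of~\cite{steifer} extends. Every $w$-state automaton can be run with $\frac12\log^*w+O(1)$ positive-gate layers, and counting modulo $w$ requires $\frac12\log^*w-O(1)$ recurrent layers.
\end{enumerate}

\paragraph{Precision convention.}
Like the parity cell of~\cite{steifer}, our constructions depend on the roundings inside the recurrent update. The lower bound is more robust: it also covers negative eigenvalues and updates that are rounded only once per token (Section~\ref{sec:consequences}). The results are asymptotic statements about a fixed number format. They do not cover rotary encodings and make no prediction about trained models.

\paragraph{AI tools declaration.}
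This paper was written by an AI system. The proofs have not been machine-checked.

\section{Related work}

\subsection{Hybrid decoders and position}

The closest work is~\cite{steifer}, from which we take the model, the task and the idea of storing bits in the last place of a rounded state. Other separations between hybrid and pure models appear in~\cite{olmo,cooper}. Dawes et al.~\cite{dawes} explain how local and recurrent mixing conveys relative position to attention layers that have no positional encoding. Kozachinskiy et al.~\cite{indexing} study the depth needed for indexing in several architectures, with lower bounds for recurrent layers of size $n^{o(1)}$. Our lower bound restricts the embedding instead, and allows both kinds of layers at any size.

\subsection{Transformer expressivity}

With enough precision, one causal attention layer recovers absolute position by averaging~\cite{nope}. At fixed precision a head gives nonzero weight to boundedly many positions, a fact used in~\cite{licotterell,steifer}. Lemma~\ref{lem:cache} restates this fact in terms of the key-value cache. Depth hierarchies for pure transformers without positional encodings are proved in~\cite{crasp}. Our attention head is the selection gadget of~\cite{steifer}, whose query and key vectors go back to Li et al.~\cite{licot}.

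\subsection{Recurrent expressivity}

Sarrof et al.~\cite{sarrof} and Grazzi et al.~\cite{grazzi} rule out parity for nonnegative recurrences by showing that the state settles on a repeated token. Nowak et al.~\cite{nowak} show that such conclusions depend on the arithmetic. We also study repeated tokens, but in our setting the state need not settle, and the problem is to bound its period independently of the width.

Petty et al.~\cite{petty} prove that fixed-precision Gated DeltaNet with positive gates recognizes all aperiodic languages, using one layer per Krohn--Rhodes factor. They also recognize $(aa)^*$ through rounding, and leave the exact class open. Item~4 of Theorem~\ref{thm:main} answers the corresponding question for the arithmetic of~\cite{steifer}, which differs from theirs, and gives the optimal depth.

Merrill et al.~\cite{parallel} show that, over the rationals and with negative eigenvalues, four DeltaNet layers simulate any weighted automaton. By Item~4, no constant number of layers suffices once a finite number format is fixed before the automaton is chosen. We borrow from~\cite{parallel,rwkv} the technique of applying one block's transition while the next block is read. Combining cycles of coprime lengths is classical in the theory of unary automata~\cite{chrobak}.

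\section{Preliminaries}

\subsection{Constant precision}

Fix $s\ge2$. Constants in asymptotic notation may depend on $s$. Put $\delta=2^{-s}$ and
\[
  \Fs=\{k\delta: k\in\mathbb Z,\ |k|\le 4^s-1\}.
\]
We write $[x]$ for the element of $\Fs$ nearest to $x$, with ties resolved toward zero. This map is odd and nondecreasing. All parameters and stored values lie in $\Fs$. Every product is rounded, and sums are rounded after each addition, from left to right.

As in~\cite{steifer}, norms, query-key products in attention, and softmax denominators are exceptions: they are evaluated exactly. In particular, the $\ell_2$-normalization of $x\in\Fs^m$ is $[x/\|x\|_2]$ and its RMS normalization is $[\sqrt m\,x/\|x\|_2]$. Both send $0$ to $0$.

\subsection{Decoders}

A decoder has a finite vocabulary $\Sigma$ and embeds the token $z_t$ at position $t\ge1$ as $\operatorname{Emb}(z_t,t)\in\Fs^d$. It is \emph{position-free} if the embedding does not depend on $t$. A position-free decoder is defined on inputs of every length.

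Each layer adds to the residual stream an affine image of its concatenated head outputs, and then adds the output of a position-wise MLP with one hidden ReLU layer. A layer has $H$ heads of dimension $d_h$, all of one type. The \emph{width} is the largest of $d$, the products $Hd_h$ and the MLP hidden sizes. We do not impose the simplification $d=Hd_h$ made in~\cite{steifer}.

From the layer input $h_t$, a head computes a raw query, a raw key and a value $v_t$ by affine maps. It also computes an output gate $\gamma_t$ by an affine map and a sigmoid.

\paragraph{Gated Attention.}
In a $\GA$ head, $q_t$ and $k_t$ are the RMS normalizations of the raw query and key. For $j\le t$,
\[
  e_{tj}=\Bigl[\exp\bigl([\langle q_t,k_j\rangle/\sqrt{d_h}]\bigr)\Bigr],
  \qquad
  A_{tj}=\Bigl[e_{tj}\Big/\sum_{r\le t}e_{tr}\Bigr],
\]
with $A_{tj}=0$ if the denominator vanishes. The output is $\gamma_t\odot\sum_{j\le t}A_{tj}v_j$, in rounded arithmetic.

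\paragraph{Gated DeltaNet.}
In a $\GDN$ head, $q_t$ and $k_t$ are $\ell_2$-normalized. Gates $\alpha_t,\beta_t\in\Fs\cap[0,1]$ are obtained by applying fixed activation functions to affine functions of $h_t$. The state $S_t\in\Fs^{d_h\times d_h}$ starts from a fixed matrix $S_0$. A row $x$ of the state, whose entry in the value vector is $v$, is updated by
\begin{equation}\label{eq:update}
  \eta=\Bigl[\beta\sum_r[x_rk_r]\Bigr],
  \qquad
  x_r\leftarrow\Bigl[\bigl[\alpha\,[x_r-[\eta k_r]]\bigr]+\bigl[[\beta v]k_r\bigr]\Bigr],
\end{equation}
where the sum is rounded. This is the order of evaluation in~\cite[Appendix~B]{steifer}. The output is $\gamma_t$ times the RMS normalization of $S_tq_t$, coordinatewise and rounded. Our constructions use only $\alpha=3/4$ and $\beta\in\{1/2,3/4\}$. We assume that the activations attain these values, as the parity cell of~\cite{steifer} also requires.

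\paragraph{Output and scratchpads.}
An affine map of the last hidden vector gives the logits, and decoding is greedy with a fixed tie-breaking rule. The \emph{answer} is the first generated token in $\{\YES,\NO\}$. The tokens generated before it form the scratchpad. A decoder \emph{recognizes} a language if it answers the membership question correctly on every nonempty word.

\subsection{Towers and primes}

Logarithms are binary. Let $\tow(0)=1$ and $\tow(k+1)=2^{\tow(k)}$, and let $\log^*x$ be the least $k$ with $\tow(k)\ge x$.

\begin{fact}[Chebyshev]\label{fact:primes}
For $x\ge3$, the product of the odd primes up to $x$ is $2^{\Omega(x)}$. The prime following a prime $q$ is less than $2q$.
\end{fact}

\section{Main result}

\subsection{Task}

\begin{definition}[Parity-Conditioned Retrieval~\cite{steifer}]
For $Y\in\zo^n$ and $j\in\{1,\dots,n\}$, the prompt of $\PCR_n$ is
\[
  Y_1Y_1\,Y_2Y_2\cdots Y_nY_n\ \BLANK^{j-1}\,\MARK\,\BLANK^{n-j},
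\]
of length $N=3n$. With $p(Y)=Y_1\oplus\cdots\oplus Y_n$, the correct answer is $\YES$ if $Y_j\oplus p(Y)=1$ and $\NO$ otherwise.
\end{definition}

\begin{theorem}[Depth without positional embeddings]\label{thm:main}
Let $c_s=\log^*(2^{3s+5})$, and let $n,M,w\ge2$.
\begin{enumerate}[leftmargin=2em]
\item $\PCR_n$ is solved with no scratchpad by a position-free decoder of width $O(\log n)$ that has one single-head $\GA$ layer and $\frac12\log^*n+O(1)$ $\GDN$ layers.

\item Consider a position-free decoder with $g$ $\GDN$ layers and $a$ $\GA$ layers, in any order, of any width and with unbounded scratchpad. Put
\[
  B=(a+1)\tow(2g+c_s).
\]
If $n>B$, the decoder does not solve $\PCR_n$, and it is correct on a uniformly random $(Y,j)$ with probability at most $\frac12+\sqrt{B/n}$. In particular, a solution with $a+1\le n/\log n$ has $g\ge\frac12(\log^*n-c_s-1)$.

\item Every decoder, with an arbitrary positional embedding, has the same logits on contexts of length at most $M$ as a position-free decoder with $\frac12\log^*M+O(1)$ additional $\GDN$ layers and $O(\log M+|\Sigma|)$ additional residual coordinates. For some two-layer decoders, every such simulation needs $\frac12\log^*M-O(1)$ layers.

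\item The language of any $w$-state deterministic automaton is recognized with no scratchpad by a position-free pure $\GDN$ decoder with $\frac12\log^*w+O(1)$ layers. Every position-free decoder that recognizes $\{\sigma^r: w\mid r\}$ has at least $\frac12(\log^*w-c_s)$ $\GDN$ layers, regardless of its width, scratchpad and number of $\GA$ layers.
\end{enumerate}
\end{theorem}

Section~\ref{sec:upper} gives the constructions for Items~1 and~3. Section~\ref{sec:lower} proves all the lower bounds. Section~\ref{sec:automata} gives the construction for Item~4.

\section{Hybrid upper bound}\label{sec:upper}

We first show that a row of a $\GDN$ state can evaluate a Boolean circuit, using constantly many tokens per gate. A short clock can then drive circuits that make a much longer clock. The last clock drives a shift register whose outputs serve as addresses.

Throughout, the embedding consists of a one-hot encoding of the token, a constant $1$, and zeros. Every block writes into previously unused coordinates and adds zero to the others.

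\subsection{Programs in a Gated DeltaNet row}

Call the coordinates of a row \emph{registers}, and store the bit $b$ as $b\delta$. All rows of a head receive the same value entry $v$, so they all execute the same updates.

\begin{lemma}[Instructions]\label{lem:instructions}
On a row whose registers hold bits, the following operations on distinct registers are realized by updates~\eqref{eq:update} with $\alpha=3/4$. Registers that are not named stay unchanged throughout.
\begin{center}
\begin{tabular}{@{}llccl@{}}
\toprule
Instruction & Raw key & $\beta$ & $v/\delta$ & Effect\\
\midrule
$\WRITE(i,b)$ & $\mathbf e_i$ & $3/4$ & $b$ & $x\mapsto b$\\
$\SWAP(i,j)$ & $\mathbf e_i-\mathbf e_j$ & $3/4$ & $0$ & $(x,y)\mapsto(y,x)$\\
$\CANCEL(i,j)$ & $\mathbf e_i+\mathbf e_j$ & $1/2$ & $0$ & $(x,y)\mapsto(x\wedge\neg y,\ y\wedge\neg x)$\\
$\SPLIT(i,j,k,l)$ & $-\mathbf e_i+\mathbf e_j+\mathbf e_k-\mathbf e_l$ & $1/2,\ 3/4$ & $8,\ -3$ & $(b,1,1,1)\mapsto(0,b,b,1-b)$\\
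\bottomrule
\end{tabular}
\end{center}
Here $\mathbf e_i$ is a standard basis vector. The instruction $\SPLIT$ consists of two consecutive updates with the same key, and the others of one update.
\end{lemma}

The calculation is in Appendix~A.

\begin{lemma}[Programs]\label{lem:program}
Let $f:\zo^m\to\zo^m$ and $o:\zo^m\to\zo$ have fan-in-two circuits of total size $G$. There is a sequence of $O(G+m)$ updates on $O(G+m)$ registers, including $m$ \emph{data} registers and one \emph{display} register, with the following effect. If all registers hold bits and the data is $x$, then at the end all registers hold bits, the data is $f(x)$, and the display is $o(f(x))$. Only the last update alters the display. The sequence can be padded to any greater length.
\end{lemma}

\begin{proof}
Reserve helper registers $r_1,r_2,r_3$. To copy register $i$ to register $j$, write $1$ into $j,r_1,r_2$, apply $\SPLIT(i,j,r_1,r_2)$, and restore $i$ by $\SWAP(i,r_1)$. To put $x_i\wedge\neg x_j$ into register $l$, copy $i$ to $l$, copy $j$ to $r_3$, and apply $\CANCEL(l,r_3)$. This gate and the constant $1$ form a complete basis.

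Evaluate $f(x)$ and $o(f(x))$, giving each gate and each output its own register. Copy $f(x)$ to the data registers, and finally swap $o(f(x))$ into the display. For padding, insert copies of $\WRITE(r_1,0)$ at the start.
\end{proof}

Call a coordinate a \emph{soft bit} if its value is either $0$ or at least $1/2$, the latter representing $1$. To read a head, let its query be the basis vector of the display register and let $\gamma_t=1/2$. Then $S_tq_t\in\{0,\delta\}^{d_h}$, and RMS normalization sends each nonzero entry to a value of at least $1$. The head thus outputs the displays of all its rows as soft bits, and the output projection copies them to the residual stream. We make states square, and of equal size within a layer, by adding unused rows and registers initialized to zero.

\begin{lemma}[Lookups]\label{lem:lookup}
Suppose that some soft bits are partitioned into groups, with exactly one nonzero member in each group. An MLP can write any $\Fs$-valued vector function of the tuple of nonzero members, using one hidden unit for each tuple that can occur.
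\end{lemma}

\begin{proof}
The unit for a tuple is $\ReLU(1-\sum 2y)$, where $y$ ranges over the soft bits outside the tuple. It equals $1$ if that tuple occurs. Otherwise one of the nonpositive terms is at most $-1$, so the unit equals $0$, even if the sum saturates. The hidden layer is thus exactly one-hot, and the output weights list the function values.
\end{proof}

Similarly, a single affine map computes any $\Fs$-valued function of an exact one-hot vector. Such a vector can therefore select the update that a head executes.

\subsection{Clocks}

A \emph{clock of period $P$} is a group of residual coordinates that holds the exact one-hot encoding of $t\bmod P$ at every position $t$ of every input. The constant $1$ is a clock of period $1$.

Given such a clock, a head can repeat a program of length $P$, executing update number $((t-1)\bmod P)+1$ at position $t$. By Lemma~\ref{lem:program}, a row initialized with data $\xi$ and display $o(\xi)$ then outputs the soft bit
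\begin{equation}\label{eq:run}
  o\bigl(f^{\lfloor t/P\rfloor}(\xi)\bigr).
\end{equation}
A program of length $P$ can increment a counter modulo any $q\le 2^{\varepsilon P}$, for a constant $\varepsilon>0$, and different heads can use coprime moduli. These are the two exponentials gained by a layer.

\begin{lemma}[Clocks]\label{lem:clock}
One $\GDN$ layer can turn a clock of period $P$ into a clock of period $2P$, with $O(P)$ additional width. For every integer $X\ge1$, a position-free stack of $\frac12\log^*X+O(1)$ $\GDN$ layers of width $O(X)$ produces a clock whose period lies in $[X,2X)$.
\end{lemma}

\begin{proof}
\emph{Doubling.} Take two rows with contents $(1,0,0)$ and $(0,1,0)$, and let register $1$ be the display. Repeat the program consisting of $P-1$ copies of $\WRITE(3,0)$ followed by $\SWAP(1,2)$. The two outputs indicate $\lfloor t/P\rfloor\bmod2$. A lookup on them and the old clock gives $t\bmod 2P$.

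\emph{Recursive step.} For $X$ up to a large constant $X_0$, double $\lceil\log X\rceil$ times. For $X>X_0$, let $X'=\lceil c_1\log\log X\rceil$, where $c_1$ is a constant fixed below and $X_0$ is large enough that $2X'\le X$. By induction, build a clock of period $P\in[X',2X')$.

Let $q_1<q_2<\cdots$ be the odd primes, and take the largest $r\ge0$ with $Pq_1\cdots q_r\le X$. Let $q_0$ be the least power of two such that
\[
  R=Pq_0q_1\cdots q_r\ge X.
\]
Then $R<2X$ and $q_0<2q_{r+1}$. By Fact~\ref{fact:primes}, all of $q_0,\dots,q_r$ are $O(\log X)$, with a constant independent of $c_1$.

For each modulus $q=q_i>1$, consider $f(x)=x+1\bmod q$ and $o(x)=\ind{x=0}$ on binary representations. These have circuits of size $O(\log q)=O(\log\log X)$. Fix $c_1$ so that the resulting programs have length at most $X'$, and pad them to length $P$. Give the modulus $q$ a head with $q$ rows, and initialize row $y\in\{0,\dots,q-1\}$ with data $-y\bmod q$. By~\eqref{eq:run}, the only nonzero output of these rows is that of row $\lfloor t/P\rfloor\bmod q$.

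By the Chinese remainder theorem, the tuple formed by these residues and $t\bmod P$ is in bijection with $t\bmod R$. A lookup with $R$ hidden units therefore writes a clock of period $R$.

\emph{Width.} The new layer has $O(\log X)$ heads of dimension $O(\log X)$, and uses $O(X)$ hidden units and new coordinates. Since $X'\le X/2$, the total width is $O(X)$.

\emph{Depth.} Take $X_0\ge4$ so large that $X_0\ge c_1\log\log X_0+c_1+1$. If $k\ge2$ and $X_0<X\le X_0\tow(k)$, then
\[
  \log\log X\le\log\bigl(\log X_0+\tow(k-1)\bigr)\le\log\log X_0+\tow(k-2),
\]
and hence $X'\le X_0\tow(k-2)$. The recursion reaches the base case within $\lceil\frac12\log^*X\rceil$ steps.
\end{proof}

\subsection{Addresses}

A clock of period $N$ would need width $N$. We use a clock of period $O(\log N)$ instead, and let one head count its cycles directly in an error-correcting code.

\begin{lemma}[Addresses]\label{lem:address}
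For every $M\ge2$ there are an integer $\mu=O(\log M)$ with $\mu\ge9(s+1)^2$ and a map $\mathcal A:\mathbb Z\to\zo^{2\mu}$ with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $\mathcal A$ is injective on $\{1,\dots,M\}$, and any two distinct values of $\mathcal A$ have Hamming distance at least $\mu/3$.
\item For every integer $t_1$, a position-free stack of $\frac12\log^*M+O(1)$ $\GDN$ layers writes, at each position $t$, a clock of even period, the exact bits of $\mathcal A(t)$ and $\mathcal A(2(t-t_1))$, and their complements. Apart from the token encoding, its width is $O(\log M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $m=O(\log M)$ with $2^m-1>M$ and $m\ge(s+1)^2$. Let $\omega$ be a primitive element of $\mathrm{GF}(2^m)$. Represent field elements in the basis $1,\omega,\dots,\omega^{m-1}$, and let $\lambda$ be the first coordinate. Multiplication by $\omega$ is a shift followed by at most $m$ XOR gates. So $f(x)=\omega x$ and $o=\lambda$ have a program of length $O(m)$.

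By Lemma~\ref{lem:clock}, build a clock of period $2P$, where $P=O(m)$ is at least the length of this program. By taking $m$ above a suitable constant, we may assume $2P\le2^m-1$.

Put $\mu=18m$ and draw $\xi_1,\dots,\xi_\mu$ independently and uniformly from the field. For each $y\ne0$, the bits $\lambda(y\xi_i)$ are independent and uniform. By Hoeffding's inequality, fewer than $\mu/3$ of them equal $1$ with probability at most $\exp(-\mu/18)<2^{-m}$. Fix $\xi_1,\dots,\xi_\mu$ for which this happens for no $y\ne0$. For integers $c$ and $t$, define
\[
  E(c)=\bigl(\lambda(\omega^c\xi_i)\bigr)_{i\le\mu},
  \qquad
  \mathcal A(t)=\bigl(E(t\bmod 2P),\ E(\lfloor t/(2P)\rfloor)\bigr).
\]
Taking $y=\omega^c-\omega^{c'}$ shows that $E(c)$ and $E(c')$ have distance at least $\mu/3$ unless $c\equiv c'\pmod{2^m-1}$, in which case they are equal. This proves (a).

For (b), add one layer with two heads. The first runs the program padded to length $2P$, with row $i$ initialized to $\xi_i$. By~\eqref{eq:run}, it outputs $E(\lfloor t/(2P)\rfloor)$.

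The second head runs the program padded to length $P$, with a shifted schedule. Choose an integer $c$ with $t_0=t_1-cP\le0$. Imagine starting the head at time $t_0$ with data $\omega^{-c}\xi_i$ in row $i$, and take the state it reaches at time $0$ as $S_0$. Its update at position $t$ depends only on $t\bmod P$, and its output is $E(\lfloor(t-t_1)/P\rfloor)$.

These outputs are the second halves of $\mathcal A(t)$ and $\mathcal A(2(t-t_1))$, as soft bits. For a soft bit $y$, the hidden unit $\ReLU(1-2y)$ is its exact complement, so the MLP can write both the bit and its complement. The first halves depend only on $t\bmod 2P$, and the same MLP writes them by a lookup.
\end{proof}

\subsection{Assembling the decoders}

\begin{proof}[Proof of Item 1]
Apply Lemma~\ref{lem:address} with $M=3n$ and $t_1=2n$. Let $\mathcal A^\pm=2\mathcal A-1$ be the addresses written with entries $\pm1$. Add a $\GA$ head of dimension $4\mu$ with
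\[
  q_t=\bigl(\mathcal A^\pm(2(t-2n)),\,1,\dots,1\bigr),
  \qquad
  k_t=\bigl(\mathcal A^\pm(t),\,-1,\dots,-1\bigr),
\]
and with $\ind{z_t=\mathsf 1}$ as the first coordinate of its value. RMS normalization fixes these queries and keys. If a query address and a key address have Hamming distance $\Delta$, their score is $[-\Delta/\sqrt\mu]$.

For $\Delta=0$ the rounded exponential is $1$. Otherwise $\Delta/\sqrt\mu\ge\sqrt\mu/3\ge s+1$. Since $s+1\in\Fs$, the score is at most $-(s+1)$, and its exponential is below $\delta/2$ and rounds to $0$. The key addresses in the prompt are distinct, so at each position the head either selects one token with weight $1$ or returns zero. With output gate $1/2$ and projection weight $2$, it writes a bit $\rho_t$. At the marked position $t=2n+j$ the query address is $\mathcal A(2j)$, so $\rho_t=Y_j$.

The MLP of this layer writes the bit
\[
  \tau_t=\ReLU\bigl(\ind{z_t=\mathsf 1}+\ind{t\text{ even}}-1\bigr)
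        +\ReLU\bigl(\ind{z_t=\MARK}+\rho_t-1\bigr),
\]
where $\ind{t\text{ even}}$ is a sum of clock coordinates. The parity of $\tau_1,\dots,\tau_{3n}$ is $p(Y)\oplus Y_j$.

A final $\GDN$ layer has a row with initial contents $(0,1,0)$ and display register $1$. It uses $\beta=3/4$, $v=0$ and the raw key $\mathbf e_3+\tau_t(\mathbf e_1-\mathbf e_2-\mathbf e_3)$. Thus it executes $\SWAP(1,2)$ when $\tau_t=1$ and $\WRITE(3,0)$ otherwise, and its last output is the soft bit $p(Y)\oplus Y_j$. Use this as the logit of $\YES$. Give $\NO$ the logit $1/4$ and all other tokens the logit $-1$.
\end{proof}

\begin{proof}[Proof of the upper bound in Item 3]
Apply Lemma~\ref{lem:address}, and add a layer whose token-mixing output is zero. In Lemma~\ref{lem:lookup}, take the token encoding as one group, and each bit of $\mathcal A(t)$ with its complement as another. A lookup with $M|\Sigma|$ hidden units writes $\operatorname{Emb}(z_t,t)$ for every $t\le M$. Run the original layers on these coordinates, with zero weights on the auxiliary ones. Zero terms do not affect a rounded sum, so the logits are unchanged.
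\end{proof}

\section{Position-free lower bound}\label{sec:lower}

We use the constants
\[
  F=|\Fs|<2^{2s+1},\qquad J=2^{2s+2},\qquad K=2^{3s+1},\qquad C=2^{3s+5}.
\]

\subsection{Configurations}

The \emph{reduced cache} of a $\GA$ head at time $t$ is the subsequence of $(k_1,v_1),\dots,(k_t,v_t)$ that keeps only the first $K$ occurrences of each key vector. Positions are not recorded. The reduced cache at time $t$ is determined by the one at time $t-1$ and the pair $(k_t,v_t)$.

\begin{lemma}\label{lem:cache}
For every query, attention over the reduced cache gives the same output as attention over the full cache.
\end{lemma}

\begin{proof}
Call an entry active if its rounded exponential is positive. For a fixed query, this depends only on the entry's key. If no active entry was discarded, the two computations differ only by zero terms. Otherwise both caches contain at least $K$ active entries. Both denominators are then at least $K\delta=2^{2s+1}$, while every numerator is less than $2^s$. All ratios are below $\delta/2$, so both outputs are zero.
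\end{proof}

The \emph{configuration} of a decoder consists of all its $\GDN$ states and reduced caches. In a position-free decoder, a configuration and the token read next determine both the new configuration and the logits.

\subsection{Pumping}

Fix a word $u$ and a token $\sigma$, and run a position-free decoder on $u\sigma\sigma\sigma\cdots$. In this subsection, time $t$ counts the copies of $\sigma$ read after $u$. Call a sequence \emph{$(T,P)$-periodic} if its terms at times $t$ and $t+P$ agree for all $t>T$.

\begin{lemma}[One layer]\label{lem:layer}
Suppose that the input of a layer is $(T,P)$-periodic, and put $Z=F^{JP}$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item In a $\GA$ layer, the reduced caches are constant for $t\ge T+KP$, and the output is $(T+KP,\,P)$-periodic.
\item In a $\GDN$ layer, every head satisfies $S_{t+P\cdot Z!}=S_t$ for $t\ge T+PZ$, and the output is $(T+PZ,\,P\cdot Z!)$-periodic.
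\end{enumerate}
\end{lemma}

\begin{proof}
The output of a layer at time $t$ is a function of its input and its states or reduced caches at time $t$. So in each case the second claim follows from the first.

(a) A key that occurs after time $T$ occurs at least $K$ times in $(T,T+KP]$. All later entries are discarded.

(b) Fix a head. A coordinate of a unit vector rounds to a nonzero value only if its absolute value exceeds $\delta/2$. Hence every key has at most $4/\delta^2=J$ nonzero coordinates. Let $U$ be the union of the supports of the keys after time $T$. By periodicity, $|U|\le JP$.

Fix a row, and let $x^{(i)}$ be its contents at time $T+iP$. In~\eqref{eq:update}, the coordinates outside $U$ contribute only zero terms to $\eta$. The restrictions of $x^{(0)},x^{(1)},\dots$ to $U$ therefore form an orbit of one map on a set of size at most $Z$. After $Z$ steps this orbit lies on a cycle of length at most $Z$. Thus $x^{(Z+Z!)}$ and $x^{(Z)}$ agree on $U$.

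A coordinate outside $U$ is updated by $x_r\leftarrow[\alpha_tx_r]$. Since $\alpha_t\ge0$, the composition of these maps over one period is a nondecreasing map of $\Fs$ to itself. Every orbit of such a map is monotone, and so is constant after $F\le Z$ steps. Thus $x^{(Z+Z!)}$ and $x^{(Z)}$ also agree outside $U$.

This holds for every row of every head, with the same $Z$. The inputs following times $T+PZ$ and $T+PZ+P\cdot Z!$ coincide, so the equality of states persists.
\end{proof}

\begin{theorem}[Pumping at every width]\label{thm:pump}
For all $g,a\ge0$ there are positive integers $T$ and $P$ with
\[
  P\le\tow(2g+c_s),\qquad 2T+P+2\le(a+1)\tow(2g+c_s),
\]
such that the following holds. For all words $u,u'$, all tokens $\sigma$ and all $r>T$, every position-free decoder with $g$ $\GDN$ layers and $a$ $\GA$ layers generates the same tokens on $u\sigma^ru'$ as on $u\sigma^{r+P}u'$.
\end{theorem}

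\begin{proof}
Define $P_0=1$, $Z_i=F^{JP_i}$ and $P_{i+1}=P_i\cdot Z_i!$. Put $P=P_g$ and $T=(aK+2)P$.

The embeddings are $(0,1)$-periodic. Apply Lemma~\ref{lem:layer} to the layers in order. After $i$ $\GDN$ layers the period is $P_i$, which divides $P$. The $i$-th $\GDN$ layer adds $P_{i-1}Z_{i-1}\le P_i$ to the threshold. These contributions total at most $2P$, since $P_{i+1}\ge2P_i$. Each $\GA$ layer adds at most $KP$. Hence the configurations at times $t$ and $t+P$ agree for all $t\ge T$.

Take $t=r-1$. From equal configurations, the two runs read the same nonempty word $\sigma u'$. They end with equal configurations and equal logits, and this remains true after each generated token.

It remains to bound $P$. From $2s+1\le2^{s+1}$ we get $Z_i^2\le2^{2(2s+1)JP_i}\le2^{CP_i/2}$. Also $P_{i+1}\le Z_i^{Z_i+1}\le2^{Z_i^2}$. Therefore
\[
  \log(CP_{i+1})\le\log C+2^{CP_i/2}\le2^{CP_i}.
\]
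Since $CP_0\le\tow(c_s)$, induction gives $CP\le\tow(2g+c_s)$. Finally,
\[
  2T+P+2\le(2aK+7)P\le(a+1)CP.\qedhere
\]
\end{proof}

\subsection{Consequences}\label{sec:consequences}

\begin{proof}[Proof of Item 2]
Take $T$ and $P$ from Theorem~\ref{thm:pump}, and let $I=\{T+2,\dots,n-T-1\}$. Suppose that $j$ and $j+P$ lie in $I$. Then $j-1>T$ and $n-j-P>T$. By two applications of the theorem, after any table the decoder generates the same tokens on the three suffixes
\begin{gather*}
  \BLANK^{j-1}\,\MARK\,\BLANK^{n-j},\qquad
  \BLANK^{j-1+P}\,\MARK\,\BLANK^{n-j},\\
  \BLANK^{j-1+P}\,\MARK\,\BLANK^{n-j-P}.
\end{gather*}
The first encodes $j$ and the last encodes $j+P$. So for $j\in I$ the answer depends only on $Y$ and $j\bmod P$. Since $n>B\ge2T+P+2$, both $j=T+2$ and $j+P$ lie in $I$. The decoder fails on one of them whenever $Y_j\ne Y_{j+P}$.

Now let $Y$ be uniform. Since $1\notin I$, the correct answers $R_j=Y_j\oplus p(Y)$, for $j\in I$, are independent uniform bits. Let $I_r$ be the part of $I$ in residue class $r$ modulo $P$. The decoder responds identically to all $j\in I_r$, so its expected number of correct answers there is at most
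\[
  \tfrac12|I_r|+\tfrac12\,\mathbb E\Bigl|\sum_{j\in I_r}(-1)^{R_j}\Bigr|
  \le\tfrac12|I_r|+\tfrac12\sqrt{|I_r|}.
\]
Sum over $r$ using Cauchy--Schwarz, and count the $2T+2$ indices outside $I$ as correct. The success probability is at most
\[
  \frac12+\frac{T+1}{n}+\frac12\sqrt{\frac Pn}\le\frac12+\sqrt{\frac Bn}.
\]

Finally, a solution must have $n\le B$. If also $a+1\le n/\log n$, then $\tow(2g+c_s)\ge\log n$, and so $2g+c_s\ge\log^*n-1$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Items 3 and 4]
Let $n=\lfloor M/3\rfloor$. In the decoder of Item~1, the input to the $\GA$ layer at position $t$ depends only on $(z_t,t)$. Taking this vector as a positional embedding gives a two-layer decoder for $\PCR_n$. By Item~2, a position-free simulation has either more than $n/\log n-1$ $\GA$ layers or at least $\frac12(\log^*n-c_s-1)$ $\GDN$ layers. In both cases its depth is at least $\frac12\log^*M-O(1)$.

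For Item~4, apply Theorem~\ref{thm:pump} to $\sigma^r$, where $r>T$ is a multiple of $w$. The word $\sigma^{r+P}$ is also accepted, so $w$ divides $P$. Hence $w\le\tow(2g+c_s)$.
\end{proof}

\paragraph{Remark (the other parameters of Item 1).}
Combining Lemma~\ref{lem:cache} with the state-counting argument of~\cite{steifer} shows that these are optimal too. The $2^{n-1}$ tables of even parity must lead to distinct configurations. A decoder of depth $L$ and width $W$ has configurations of $L\,2^{O(W)}$ bits, because a reduced cache has at most $KF^W$ entries. Thus $W=\Omega(\log(n/L))$. Without attention a configuration has only $O(LW^2)$ bits, so the one attention head cannot be dropped.

\paragraph{Remark (variants of the recurrence).}
Lemma~\ref{lem:layer} does not use the range of $\beta$. The lower bounds therefore hold unchanged for $\beta\in[0,2]$, that is, with negative eigenvalues. They also hold if the update is computed exactly from the stored keys, values and gates, and then rounded once.

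Even the sparsity of normalized keys affects only the constant $\frac12$. For arbitrary keys in $\Fs^{d_h}$, group the coordinates of a row by their value at time $T$ and their $P$ key entries over one period. Coordinates in one group stay equal forever, and there are at most $F^{P+1}$ groups. So Lemma~\ref{lem:layer}(b) holds with $Z=F^{F^{P+1}}$. A layer then gains at most three exponentials, and the depth lower bounds hold with leading constant $\frac13$.

\section{Pure Gated DeltaNet upper bound}\label{sec:automata}

\begin{proof}[Proof of the upper bound in Item 4]
Let $Q$ be the state set of the automaton, encoded in binary. By Lemma~\ref{lem:program}, for every map $f:Q\to Q$ and every $q\in Q$ there is a program of length $w^{O(1)}$ that applies $f$ and displays whether the new state is $q$. All these programs can use the same data and display registers. By Lemma~\ref{lem:clock}, $\frac12\log^*w+O(1)$ layers give a clock of period $2P$, with $P$ at least the length of each program. Pad the programs to length $P$. We add two more layers.

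\emph{The buffer layer.} Put $z_t=\bot$ for $t\le0$, where $\bot$ is a new letter that acts as the identity on $Q$. For each residue $r$ modulo $2P$ and each letter $\sigma$, including $\bot$, use a head with a row whose display starts at $\ind{\sigma=\bot}$. At position $t$, the head writes $\ind{z_t=\sigma}$ into the display if $t\equiv r\pmod{2P}$, and into a dummy register otherwise. Its key is selected by the clock and its value by the token. For each $r$, exactly one of these displays is nonzero. A lookup therefore writes an exact one-hot encoding of the window
\[
  W_t=(t\bmod2P,\ z_{t-2P+1},\dots,z_t).
\]

\emph{The simulation layer.} For $c\ge-1$, let block $c$ consist of positions $cP+1,\dots,(c+1)P$, and let $f_c:Q\to Q$ be the transition map of its letters. Use one head for each $q\in Q$, with the initial state of the automaton as its data and the corresponding display. During block $c\ge0$, head $q$ runs the program that applies $f_{c-1}$ and tests for $q$. At every position $t$ of block $c$, the whole of block $c-1$ lies in the window. Hence $W_t$ determines the required update, and affine maps can select it.

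At position $t$, the heads have completed $c=\lfloor t/P\rfloor$ programs, namely those for $f_{-1},\dots,f_{c-2}$. Their displays therefore indicate the state of the automaton after position $(c-1)P$. The letters from there to position $t$ number fewer than $2P$ and are determined by $W_t$. A lookup on the displays and $W_t$ writes the bit that says whether the current state is accepting. The logits are chosen as in Item~1.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section*{Appendix}
\subsection*{Appendix A: Proof of Lemma~\ref{lem:instructions}}

Measure the registers, $v$ and $\eta$ in units of $\delta$. Rounding then becomes the map $\rd$ to the nearest integer, with ties toward zero. No quantity below exceeds $8$ in absolute value, and $8\le4^s-1$, so nothing saturates and all additions are exact. We use the following values and their negatives.
\begin{center}
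\begin{tabular}{@{}lcccc@{}}
\toprule
$y$ & $0$ & $1$ & $2$ & $3$\\
\midrule
$\rd(y/2)$ & $0$ & $0$ & $1$ & $1$\\
$\rd(3y/4)$ & $0$ & $1$ & $1$ & $2$\\
\bottomrule
\end{tabular}
\end{center}
In particular, multiplication by $\alpha=3/4$ fixes $-1$, $0$ and $1$. A bit whose key entry is zero is therefore unchanged.

\paragraph{Write.}
The normalized key is $\mathbf e_i$, and $\eta=\rd(3x_i/4)=x_i$. The subtraction clears register $i$, and the last term of~\eqref{eq:update} adds $\rd(3b/4)=b$.

\paragraph{Swap.}
The nonzero key entries are $\kappa$ and $-\kappa$, where $\kappa=[1/\sqrt2]$. Since $|\kappa-1/\sqrt2|\le1/8$, we have $1/2<\kappa<1$, so $\rd(\kappa y)=y$ for $y\in\{-1,0,1\}$. The inner product and $\eta$ both equal $x_i-x_j$. The registers become $x_i-\eta=x_j$ and $x_j+\eta=x_i$.

\paragraph{Cancel.}
Both nonzero key entries are $\kappa$. The inner product is $x_i+x_j$, and $\eta=\rd((x_i+x_j)/2)=x_ix_j$. The registers become $x_i-x_ix_j$ and $x_j-x_ix_j$.

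\paragraph{Split.}
The nonzero key entries are exactly $(-\frac12,\frac12,\frac12,-\frac12)$. Put $y=(-x_i,x_j,x_k,-x_l)$. Because rounding is odd, the update reads
\[
  \eta=\rd\Bigl(\beta\sum_r\rd(y_r/2)\Bigr),
  \qquad
  y_r\leftarrow\rd\Bigl(\tfrac34\bigl(y_r-\rd(\eta/2)\bigr)\Bigr)+\rd\bigl(\rd(\beta v)/2\bigr).
\]
Initially $y=(-b,1,1,-1)$. In the first update, $\beta=1/2$ and $v=8$. The inner product is $0$ and the last term is $2$, which gives
\[
  y=(2-b,\ 3,\ 3,\ 1).
\]
In the second update, $\beta=3/4$ and $v=-3$. The inner product is $(1-b)+1+1+0=3-b$, so $\eta=2-b$ and $\rd(\eta/2)=1-b$. The last term is $\rd(-2/2)=-1$. The subtraction, the decay and the addition give, in turn,
\[
  (1,\ 2+b,\ 2+b,\ b),\qquad(1,\ 1+b,\ 1+b,\ b),\qquad(0,\ b,\ b,\ b-1).
\]
Restoring the signs gives $(x_i,x_j,x_k,x_l)=(0,b,b,1-b)$. \qed

\end{document}
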